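\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sorted distances, discrete energy and data sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Betti et al.\ showed that a finite set of small discrete $s$-energy has few points on a set whose covering numbers are $O(\delta^{-k})$, where $0<k<s$, and that their exponent is best possible. We prove the inequality in one paragraph by sorting the pairwise distances, and we prove sharpness for all real $0<k<s<d$. We obtain the published constant exactly when covering sets are measured by diameter. When they are balls measured by radius, the energy must be multiplied by $2^s$: a two-point example shows that the inequality as printed is false. The same argument handles points lying near the set.
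\end{abstract}

\section{Introduction}

A large data set is much easier to handle if most of it lies on a surface of low dimension, so it is useful to have a computable quantity that can rule this out. One such quantity is the discrete $s$-energy of an $n$-point set $P_n\subset\R^d$,
\[
I_s(P_n)=n^{-2}\sum_{p\ne p';\ p,p'\in P_n}|p-p'|^{-s}.
\]
Iosevich, Rudnev and Uriarte-Tuero (\cite{IRU}) used it to define a dimension for families of finite sets, and Nathan (\cite{N}) studied its relation to the energy of measures. The main theorem of Betti et al.\ (\cite[Theorem 4]{B}) is an explicit inequality which implies that, if $I_s(P_n)$ is bounded and $s>k$, then a compact smooth $k$-dimensional surface contains only $O(n^{2/(1+s/k)})$ points of $P_n$.

The proof in \cite{B} writes the energy as an integral over radii, subtracts the diagonal, and counts close pairs by Cauchy--Schwarz. It then truncates the integral at a free parameter, splits the rest into two ranges, and chooses the parameter. We keep the Cauchy--Schwarz count and dispense with the other steps by indexing the distances by their \emph{rank}. The diagonal is then simply the beginning of the list, the count bounds each remaining entry, and adding up the entries gives the theorem with its constant.

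The ingredients are classical. Counting short distances by a Tur\'an-type bound, with applications to potential theory, goes back to Erd\H{o}s, Meir, S\'os and Tur\'an (\cite{EMST1}, \cite{EMST3}), and passing from a distribution function to a monotone rearrangement is a standard device. The order of growth of the minimal energy was found for spheres by Kuijlaars and Saff (\cite{KS}). For cubes, Hardin and Saff (\cite[Lemma 3.1]{HS}) give a short proof using nearest neighbors. That method yields the right exponent, but it cannot yield the constant of \cite{B} when $s$ is close to $k$, as we explain in Subsection \ref{examples}.

\subsection{Structure of the paper}

Section \ref{results} contains the statements and two examples. The proofs are in Section \ref{proofs} and use no result from the literature.

\medskip

{\bf Theoretical results:} Theorem \ref{main} is the concentration inequality together with the sharpness of its exponent. Theorem \ref{thick} extends the inequality to points near the set, and is not needed for Theorem \ref{main}.

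\medskip

{\bf A correction:} The proof of \cite[Lemma 11]{B} treats two points in a ball of radius $r$ as being within $r$ of each other, where only $2r$ is guaranteed. As a result the printed constant is wrong for coverings by balls of a given radius. We prove the printed inequality for coverings by sets of a given diameter, which is what the argument in \cite{B} uses. For balls this gives the same inequality with an extra factor $2^s$ on the energy, and we show that the base $2$ cannot be lowered.

\section{Discrete energy and concentration of data sets}\label{results}

\subsection{Definitions and core results}

Let $0<k<s$ be real numbers, and write $t=s/k$. Our hypothesis on a compact set $E\subset\R^d$ is that, for some constant $D>0$ and every $\delta>0$,
\begin{equation}\label{cover}
E\text{ can be covered by at most }\max(D\delta^{-k},1)\text{ sets of diameter at most }\delta.
\end{equation}
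The hypothesis in \cite{B} is that, for every $\delta>0$,
\begin{equation}\label{balls}
N_E(\delta)\le\max(C_E\delta^{-k},1),
\end{equation}
where $N_E(\delta)$ is the least number of closed balls of radius $\delta$ covering $E$. The two conditions describe the same sets: \eqref{cover} implies \eqref{balls} with $C_E=D$, and \eqref{balls} implies \eqref{cover} with $D=2^kC_E$.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d$, $k$ and $s$.

\begin{theorem}\label{main}
Let $0<k<s$, let $E\subset\R^d$ be a compact set satisfying \eqref{cover}, and let $P_n\subset\R^d$ have $n$ points. Then
\begin{equation}\label{mainineq}
|P_n\cap E|\le\Big(1+D^{\frac sk}\Big(\frac sk-1\Big)I_s(P_n)\Big)^{\frac1{\frac sk+1}}\,n^{\frac2{\frac sk+1}}.
\end{equation}
In particular, under \eqref{balls} this holds with $2^sC_E^{s/k}$ in place of $D^{s/k}$.

The exponent of $n$ is best possible. Whenever $0<k<s<d$, there are a compact set $E\subset[0,1]^d$ satisfying \eqref{cover} and $n$-point sets $P_n\subset[0,1]^d$, $n\ge1$, such that
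\[
I_s(P_n)\lesssim1\qquad\text{and}\qquad|P_n\cap E|\gtrsim n^{\frac2{\frac sk+1}}.
\]
If $k$ is an integer, $E$ can be taken to be a $k$-dimensional cube.
\end{theorem}

Since data are noisy, one also wants to count the points in $E^\epsilon=\{y:\operatorname{dist}(y,E)\le\epsilon\}$.

\begin{theorem}\label{thick}
Let $0<k<s$, let $E\subset\R^d$ be a compact set satisfying \eqref{cover}, and let $P_n\subset\R^d$ have $n$ points. For $\epsilon\ge0$ put
\[
m=|P_n\cap E^\epsilon|,\qquad B_{s,k}=\frac{s(s-k)}{s-k+1},\qquad\eta=2\epsilon B_{s,k}\Big(\frac nD\Big)^{1/k}.
\]
Then
\begin{equation}\label{thickineq}
(1-\eta)\,m^{t+1}-m^2\le D^t(t-1)\,n^2I_s(P_n).
\end{equation}
\end{theorem}

\begin{remark}
Take $D=2^kC_E$. If $P_n\subset E^\epsilon$, then $m=n$, and \eqref{thickineq} gives the energy lower bounds of \cite[Theorems 3 and 6]{B}. If $\eta\le1/2$, it gives \cite[Theorem 7]{B}. In each case $C_E^{s/k}$ is corrected to $2^sC_E^{s/k}$. The constant $A_{s,k}$ in the thickened statements of \cite{B} is replaced by the smaller $B_{s,k}=\frac k{s+1}A_{s,k}$.
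\end{remark}

\subsection{Examples}\label{examples}

\subsubsection{Two points and the factor $2^s$}

Let $E=P_2=\{(0,0),(1,0)\}$. Then $N_E(\delta)=2$ for $\delta<1/2$ and $N_E(\delta)=1$ otherwise, so \eqref{balls} holds with $k=C_E=1$. Also $I_s(P_2)=1/2$. Inequality \eqref{mainineq} with $c^sC_E^{s/k}$ in place of $D^{s/k}$ would say that
\[
2^{s+1}\le4+2(s-1)c^s.
\]
The statement printed in \cite{B} has $c=1$, and for $s=2$ it reads $8\le6$. For any fixed $c<2$ the inequality fails once $s$ is large.

\subsubsection{Equally spaced points and nearest neighbors}

The interval $E=[0,1]$ satisfies \eqref{cover} with $k=1$ and $D=2$. For $P_n=\{0,\frac1{n-1},\dots,1\}$, inequality \eqref{mainineq} is equivalent to
\[
n^2I_s(P_n)\ge\frac{n^{s+1}-n^2}{2^s(s-1)}.
\]
As $s\downarrow1$, the right side tends to $\frac12n^2\log n$. Keeping one nearest neighbor of each point leaves only $n(n-1)^s$ on the left, which tends to $n(n-1)$. So for large $n$ and $s$ near $1$, these terms alone are too small to give \eqref{mainineq}.

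\section{Proof of results from Section \ref{results}}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of the inequality]
Let $Q=P_n\cap E$ and $m=|Q|$; we may assume $m\ge1$. List the distances $|p-p'|$ of all ordered pairs $(p,p')\in Q\times Q$ as $r_1\le\dots\le r_{m^2}$. Exactly the first $m$ are zero. For real $x\in[m,m^2]$, hypothesis \eqref{cover} lets us partition $Q$ into $N\le m^2/x$ parts of diameter at most $(Dx/m^2)^{1/k}$. If the parts have sizes $m_1,\dots,m_N$, then by Cauchy--Schwarz the number of ordered pairs lying in a common part is $\sum_jm_j^2\ge m^2/N\ge x$. Hence $r_{\lceil x\rceil}\le(Dx/m^2)^{1/k}$, and so
\begin{equation}\label{key}
n^2I_s(P_n)\ \ge\ \sum_{i>m}r_i^{-s}\ =\ \int_m^{m^2}r_{\lceil x\rceil}^{-s}\,dx\ \ge\ \int_m^{m^2}\Big(\frac{m^2}{Dx}\Big)^t\,dx\ =\ \frac{m^{t+1}-m^2}{D^t(t-1)}.
\end{equation}
Since $m^2\le n^2$, this gives $m^{t+1}\le\big(1+D^t(t-1)I_s(P_n)\big)n^2$, which is \eqref{mainineq}.
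\end{proof}

For sharpness we combine two lattices, as in \cite{B}, but we keep them apart so that their interaction is trivially bounded. The lattice sum is standard (see the proof of \cite[Lemma 3.1]{HS}).

\begin{proof}[Proof of sharpness]
For a finite set $F$, let $S(F)$ be the sum of $|p-p'|^{-s}$ over ordered pairs of distinct points of $F$. In the grid $G_j(q)=\{1/q,2/q,\dots,1\}^j$, where $1\le j\le d$, each point has $\lesssim l^{j-1}$ others at sup-norm distance $l/q$. Therefore
\[
S(G_j(q))\lesssim q^{j+s}\sum_{l=1}^ql^{j-1-s}\lesssim
\begin{cases}q^{j+s}&\text{if }j<s,\\ q^{2j}&\text{if }j>s.\end{cases}
\]
If $k$ is an integer, take $E=[0,1]^k\times\{0\}^{d-k}$, and let $Q\subset E$ be the copy of $G_k(\lfloor n^{2/(k+s)}\rfloor)$. Then
\begin{equation}\label{Q}
n^{2/(t+1)}\lesssim|Q|\le n\qquad\text{and}\qquad S(Q)\lesssim n^2.
\end{equation}
Let $R$ consist of $n-|Q|$ points of a half-size copy of $G_d(\lceil n^{1/d}\rceil)$ in $[1/2,1]^d$. Then $S(R)\lesssim n^2$ and $\operatorname{dist}(R,E)\ge1/4$. Thus $P_n=Q\cup R$ satisfies $P_n\cap E=Q$ and
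\[
n^2I_s(P_n)\le S(Q)+S(R)+4^sn^2\lesssim n^2.
\]
This settles integer $k$, the case considered in \cite{B}.

For other $k$ only $E$ and $Q$ change. Let $E=K^d$, where $K$ is the Cantor set obtained from $[0,1/4]$ by repeatedly keeping the two end intervals of relative length $\lambda=2^{-d/k}<1/2$. Stage $l$ of $E$ consists of $2^{dl}=\lambda^{-kl}$ cubes of side $\lambda^l/4$, so \eqref{cover} holds. Take the largest integer $L\ge0$ with $m=2^{dL}\le n^{2/(t+1)}$, and form $Q$ by choosing one point of $E$ in each cube of stage $L$. For $l<L$, at most $m^22^{-dl}$ ordered pairs of $Q$ share a cube at stage $l$ but not at stage $l+1$, and each such pair is at distance $\gtrsim\lambda^l$. Hence
\[
S(Q)\lesssim m^2\sum_{0\le l<L}2^{dl(t-1)}\lesssim m^{t+1}\le n^2.
\]
So \eqref{Q} holds, and we add $R$ as before.
\end{proof}

\begin{remark}
The restriction $s<d$ in the sharpness statement is necessary. Apply \eqref{key} with $E=[0,1]^d$ and $k=d$, noting that for $t=1$ the last integral equals $D^{-1}m^2\log m$. It follows that $I_s(P_n)\to\infty$ whenever $s\ge d$ and $P_n\subset[0,1]^d$.
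\end{remark}

\subsection{Proof of Theorem \ref{thick}}

\begin{proof}
Assume $m\ge1$, and sort the distances in $Q=P_n\cap E^\epsilon$ as before. Thickening the sets in \eqref{cover} by $\epsilon$ gives a cover of $E^\epsilon$ and adds at most $2\epsilon$ to each diameter. The same count therefore gives $r_{\lceil x\rceil}\le(Dx/m^2)^{1/k}+2\epsilon$. Substituting $x=m^2u$ and using the tangent line bound $(a+h)^{-s}\ge a^{-s}-sha^{-s-1}$, much as in \cite{B}, we obtain
\begin{align*}
\frac{n^2}{m^2}I_s(P_n)&\ge\int_{1/m}^1\big((Du)^{1/k}+2\epsilon\big)^{-s}\,du\\
&\ge\int_{1/m}^1(Du)^{-t}\,du-2s\epsilon\int_{1/m}^\infty(Du)^{-(s+1)/k}\,du\\
&=\frac{\big(1-2\epsilon B_{s,k}(m/D)^{1/k}\big)m^{t-1}-1}{D^t(t-1)}.
\end{align*}
Since $m\le n$, we have $2\epsilon B_{s,k}(m/D)^{1/k}\le\eta$, and \eqref{thickineq} follows.
\end{proof}

\end{document}
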